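# Estimating High-Dimensional Support with the Volume of the Best Kernel Half-Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-class support vector machine describes a distribution $P$ on $\mathbb R^N$ by a half-space in a kernel feature space. One would like this region to have minimum volume for its probability mass. The machine minimizes the length of a weight vector instead.

We show that the volume of the best such region can be attained in polynomial time. Fix $\gamma,\epsilon>0$. From polynomially many observations of an arbitrary $P$ in high dimension, our algorithm computes a set of mass at least $1-\nu-\epsilon$. Its volume is at most that of every Gaussian kernel half-space of mass $1-\nu$ and margin at least $\gamma$, for all kernel widths simultaneously. The only competitors excluded have less volume than a ball whose radius is an inverse polynomial fraction of the kernel's length scale.

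The competitors may be nonconvex and disconnected, and they form a class of infinite VC dimension. Even against a single Euclidean ball, the best published polynomial-time guarantee loses a factor $\exp(N^{1/2+o(1)})$ in volume. The theorem also covers regions defined by smooth norm-bounded neural networks of any width.

**Keywords.** Minimum Volume Sets, Kernel Methods, Novelty Detection, Improper Learning, Concentration of Measure

## 1 Introduction

Schölkopf et al. (2001) asked for a tractable way of finding a small region that carries a prescribed share of a high-dimensional distribution. They proposed the regions

$$R_{w,\rho}=\{x\in\mathbb R^N:(w\cdot\Phi(x))\ge\rho\},\qquad (\Phi(x)\cdot\Phi(y))=e^{-|x-y|^2/c},\tag{1}$$

and selected one with a large *margin* $\rho/\|w\|$. They noted that this does not minimize volume in input space. Volume is nevertheless what matters in novelty detection, since it measures how often a uniformly distributed anomaly is accepted.

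In high dimension, volume is very sensitive to the parameters in (1). If $w=\Phi(0)$, the region is a ball, and lowering $\rho$ by a fixed amount multiplies its volume by $e^{\Omega(N)}$. To control volume one must locate the boundary to precision about $1/N$, in the presence of arbitrary outliers. Enumeration methods that work at a fixed margin take exponential time at that precision.

The present work shows that the volume objective is tractable nonetheless, if the output need not itself have the form (1). We use the geometry of the Gaussian kernel in two ways. First, a region of fixed margin can be far from round in only boundedly many orthogonal directions. When the data reveal such a direction, we slice along it. Second, if the data deviate strongly from the uniform distribution on a ball in many directions at once, then the deviating points lie in a set of negligible volume. We accept that set without deciding whether its points are inliers. The remaining inliers can be confined to a ball of comparable volume to the competitor, where a convex program finishes the job.

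Sec. 2 reviews earlier work. Sec. 3 describes the algorithm and Sec. 4 its implementation. Sec. 5 states the results, the main ones being Theorems 6 and 7. Examples and a discussion follow.

## 2 Previous Work

For a class $\mathcal C$ of sets, the generalized quantile function of Einmahl and Mason (1992) is $\inf\{\operatorname{vol}R:R\in\mathcal C,\ P(R)\ge1-\nu\}$. Polonik (1997) and Scott and Nowak (2006) analysed its empirical minimizers. For the class (1), their results do not supply an efficient algorithm. Steinwart et al. (2005) and Vert and Vert (2006) proved consistency of kernel methods for density level sets. Those results concern a fixed dimension and a distribution with a density.

For arbitrary high-dimensional distributions, algorithmic work has concentrated on simple shapes. Ben-David et al. (2002) studied the complexity of finding dense balls and boxes. The core-sets of Bădoiu et al. (2002) compete with the best ball up to a volume factor $\exp(\tilde O(N/\log N))$. Gao et al. (2025a) improved the factor to $\exp(N^{1/2+o(1)})$ by returning an ellipsoid, and extended this to unions of boundedly many balls. They also proved hardness results for algorithms that must return a ball. Gao et al. (2025b) treat ellipsoids of bounded condition number, with a factor exponential in $N$ when the error rates are fixed. We know of no earlier polynomial-time algorithm that comes within a subexponential volume factor of the class (1).

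Several of our tools are borrowed.

- Gao et al. (2025a) give separate treatment to directions of high variance in order to control volume.
- Filtering by a polynomial with an unexpectedly heavy empirical tail comes from robust estimation (Diakonikolas et al., 2016, 2018). Goel et al. (2024) apply it to arbitrary distributions.
- Dabbene and Henrion (2012) minimize the integral of a polynomial majorant as a surrogate for volume. Polynomial approximation under a reference measure is also central to Goel et al. (2024) and Lee et al. (2025).
- Diakonikolas et al. (2026) partition space along directions found from data that are smooth with respect to a Gaussian.
- Our structural condition is similar in spirit to the low-complexity gradients of Eldan (2018).

The main contribution here is Proposition 5, which removes an exponential excess of volume for a nonparametric class of competitors. Its hypothesis is secured by a slicing argument of bounded depth.

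## 3 Algorithms

The training data $x_1,\dots,x_\ell$ are drawn independently from $P$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for the Frobenius norm of a linear map. The closed ball with centre $b$ and radius $r$ is $B(b,r)$, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$.

The algorithm has parameters $\nu,\epsilon,\delta$, and parameters $H,K\ge1$ and $\zeta\in(0,1)$ that describe the competitors (Sec. 5). Put

$$\beta=\frac{\epsilon}{100K},\qquad J=1+\lceil4KH^2\rceil,\qquad \eta=\frac{\beta\zeta^4}{2^{14}HN},\qquad M=\Big\lceil\frac J\beta\Big(2+\frac{8HJ}{\eta}\Big)\Big\rceil.\tag{2}$$

The integers $L_0$, $1/\xi$ and $m_0$ are chosen large, in this order, depending only on $H$ and $\beta$. The dimension is assumed large compared with these three integers and $J$. The constants $c_0>0$ and $c_1,c_2\ge1$ are absolute.

To *split* $n$ points into $m$ slabs along a direction $v$, order them by their inner products with $v$. Take the hyperplanes orthogonal to $v$ through the points of ranks $1$ and $\lceil jn/m\rceil$, $1\le j\le m$. They bound $m$ open slabs, some possibly empty, each containing at most $n/m$ points. All other points lie on the hyperplanes, which have volume zero.

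Every set we construct has a *cost*, which is an upper bound on its volume. The first three procedures act on a multiset $X$ of $n$ points in $\mathbb R^d$, where $N-J\le d\le N$.

**A round.** The input is a centre $b$ and a level $L$ with $L_0<L\le15d$. The round adds sets to an accepted region $U$ and proposes new centres. Put

$$s=L/d,\qquad \kappa=\lceil\sqrt L\rceil,\qquad \lambda=4c_1s/\kappa,\qquad t=L^{5/6}/d,\qquad B=B(b,\sqrt{1+s}).$$

Initially $Y=X\cap B$. Write $\mathsf A[\varphi]=\frac1n\sum_{x\in Y}\varphi(x)$, where the denominator stays $n$ as $Y$ shrinks.

Suppose $\varphi\ge0$ and $\mathsf A[\varphi]\ge4L$. Since $\varphi\le2L+\sum_{j\ge1}2^jL\,\mathbf 1\{\varphi\ge2^jL\}$, there is a $j\ge1$ such that at least $4^{-j}n$ points of $Y$ satisfy $\varphi\ge2^jL$. To *cut* with $\varphi$ means to add $\{x\in B:\varphi(x)\ge2^jL\}$ to $U$ and to delete its points from $Y$.

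1. Let $V$ be spanned by the top $\kappa$ eigenvectors of $\mathsf A[(x-b)(x-b)^\top]$. Write $x=b+y+z$ with $y\in V$ and $z\perp V$. If $\varphi=d|y|^2/c_1$ has $\mathsf A[\varphi]\ge4L$, cut with it and repeat this step. On termination,
$$\mathsf A[|y|^2]\le4c_1s,\qquad \mathsf A[zz^\top]\preceq\lambda I.\tag{3}$$
From now on $V$ is fixed. Further deletions preserve (3).

2. Let $\Pi$ be the projection onto $V^\perp$, and define the feature map
$$\Psi(z)=(\Psi_2(z),\Psi_3(z))=\Big(z\otimes z-\frac{|z|^2}{d-\kappa}\Pi,\ z^{\otimes3}\Big).$$
Find signs $\alpha:Y\to\{\pm1\}$ for which the norm of $w=\mathsf A[\alpha\Psi]$ is at least $c_0$ times its maximum over all signs. If $|w|^2\ge c_2s\lambda$, cut with $\varphi=4L|\langle w,\Psi(z)\rangle|/|w|^2$ and repeat this step. The cut is permitted because $\mathsf A[|\langle w,\Psi\rangle|]\ge|w|^2$. On termination,
$$\sup_{|v|\le1}\mathsf A[|\langle v,\Psi\rangle|]=\max_\alpha|\mathsf A[\alpha\Psi]|\le\sqrt{c_2s\lambda}/c_0.\tag{4}$$

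3. Add to $U$ the cylinder $Z=\{b+y+z:|y|^2\le L^2/d,\ |z|^2\le1-t\}$.

4. For $x\in Y$ put $\bar x=b+y$, and *record* the directions of all nonzero differences $\bar x-\bar x'$. Let $\varrho=8H\sqrt t$. Call $\bar x$ *heavy* if $|\bar x'-\bar x|\le\varrho$ for at least $\beta n$ points $x'\in Y$. Choose a maximal family of heavy points with mutual distances greater than $2\varrho$. It has at most $1/\beta$ members. Each member $b'$ gives a *successor* $(b',L^{6/7})$.

The round increases the cost of $U$ by $2\omega_d/L$. Lemma 11 justifies this charge.

**Localization.** This procedure produces a list of pairs $(U,B)$, where $B$ is a ball or is empty. Begin with $(\emptyset,\emptyset)$ and the pairs $(B(x,|x-x'|),\emptyset)$ for $x,x'\in X$, with their exact volumes as costs. Record the directions of all nonzero $x-x'$.

For all $x\ne x'$ in $X$ and all

$$r=\tfrac14|x-x'|(1+1/d)^i,\qquad 0\le i\le3d,\tag{5}$$

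take $r$ as the unit of length and run a round from $(b,L)=(x,15d)$ with $U=\emptyset$. Follow all successors, letting $U$ accumulate along each branch. After every round, list $(U,\emptyset)$. When a successor $(b,L)$ has $L\le L_0$, list $(U,B(b,\sqrt{1+L_0/d}))$ and end the branch. Listed sets and costs are converted back to the original unit.

**Fitting.** Consider each $K$-tuple of listed pairs $(U_i,B_i)$ and each choice of $\tau_i\in\{\xi,2\xi,\dots,1\}$. Put $U=\bigcup_iU_i$, and omit empty balls in what follows. Solve, to additive accuracy $\beta$,

$$\max\ \frac1n\sum_{x\in X\setminus U}\min\{1,h(x)\},\quad h=\sum_i\mathbf 1_{B_i}h_i,\quad\text{subject to}\quad\int_{B_i}h_i\le\tau_i\operatorname{vol}B_i.\tag{6}$$

Here each $h_i$ is a polynomial of degree at most $m_0$ that is a sum of squares.

Split $X$ into $M_0=\lceil4/\beta^3\rceil$ slabs along a coordinate axis. For each assignment of thresholds $\theta_j\in\{1/M_0,2/M_0,\dots,1\}$ to the slabs, let $T$ be the set whose part in slab $j$ is $\{h\ge\theta_j\}$. The union of $U$, $T$ and the splitting hyperplanes is a *candidate*. Its cost is the sum of the costs of the $U_i$, plus an upper estimate of $\operatorname{vol}T$ with error at most $2\xi\sum_i\operatorname{vol}B_i$. The empty set is also a candidate.

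**Slicing.** The output is assembled from a tree of depth at most $J$. The root holds the training data and splits them into $M$ slabs along the first axis. Each slab gives a child, which holds the projections of the slab's points onto the orthogonal complement of the splitting direction. Every node other than the root either selects one of its candidates, or splits into $M$ slabs along one of its recorded directions.

The set of a splitting node consists of its hyperplanes, together with the product of each slab's interval and the corresponding child's set. Its cost is the sum of the children's costs, weighted by the widths of the slabs.

The algorithm returns the cheapest set $S$ of this form that contains at least $(1-\nu-\epsilon/2)\ell$ training points. If there is none, it returns $\mathbb R^N$.

## 4 Optimization

We count operations on real numbers, and treat eigendecomposition and uniform sampling from a ball as polynomial-time primitives. The degree of a polynomial running time may depend on $H,K,\epsilon$.

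**Rounds.** Alon and Naor (2006) give a deterministic polynomial-time algorithm that maximizes $\alpha^\top G\alpha'$ over sign vectors within an absolute constant factor, for any real matrix $G$. If $G$ is the Gram matrix of the $\Psi(z)$, then $\alpha^\top G\alpha'\le\max\{\alpha^\top G\alpha,\alpha'^\top G\alpha'\}$. This implements step 2. A round makes $O(d^2)$ cuts (Lemma 11). A branch has $O(\log\log d)$ rounds, each with at most $1/\beta$ successors. Hence there are polynomially many pairs, recorded directions and candidates.

**The convex program.** Represent $h_i$ by a positive semidefinite matrix, using a polynomial basis that is orthonormal for the uniform distribution on $B_i$. The constraint in (6) bounds the trace of this matrix by $\tau_i$, and the objective is concave. A polynomial of degree $m$ on a ball has supremum at most $d^{O(m)}$ times its root mean square (Brudnyi and Ganzburg, 1973). The objective therefore has Lipschitz constant $d^{O(m_0)}$, and projected supergradient ascent solves (6) in polynomial time.

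**Volumes.** By sampling from $B_i$, estimate the volume of $T\cap B_i\setminus\bigcup_{j<i}B_j$ to within $\xi\operatorname{vol}B_i$, and add $\xi\operatorname{vol}B_i$ to the estimate. By Hoeffding's inequality, polynomially many samples make all estimates valid with probability at least $1-\delta/3$.

**The best tree.** Since $J$ is constant, only polynomially many nodes can occur in any of the trees. For each such node and each integer $m$, compute the least cost of covering at least $m$ of its points. The tables of the children are combined by the usual dynamic program for the knapsack problem.

## 5 Theory

We first isolate the property of kernel half-spaces that the algorithm uses (Proposition 3). We then show that their volume is stable (Proposition 4) and that localization succeeds unless a special direction has been recorded (Proposition 5). The main theorems follow. All proofs are in the Appendix.

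**Definition 1** *A set $\mathcal T$ of tensors of order $m$ has* size at most $H$ *if there is a linear map $W$ into a Hilbert space such that $\|W\|_F\le H$ and*

$$|\langle A,T\rangle|\le|WT|\quad\text{for all }A\in\mathcal T\text{ and all tensors }T\text{ of order }m.$$

Equivalently, $\mathcal T$ lies in the ellipsoid $\{W^*v:|v|\le1\}$, whose squared semi-axes sum to at most $H^2$.

**Definition 2** *A set $R$ is* $H$-tame at scale 1 *if*

$$R=\{x\in\Omega:u(x)\ge0\},\qquad u(x)=g(x)-|x|^2/2,$$

*where $\Omega$ is open and convex, $g\in C^5(\Omega)$, and*

*(i) for $m=2,\dots,5$, the set $\{\nabla^mg(x):x\in\Omega\}$ has size at most $H$, witnessed by a map $W_m$;*

*(ii) the set $R^+=\{x\in\Omega:u(x)\ge-1/H\}$ has diameter at most $1$, and $\Omega$ contains every point at distance less than $10$ from it.*

*It is* weakly $H$-tame *if (ii) is only required with $R$ in place of $R^+$. A set $R$ has either property* at scale $\sigma$ *if $R/\sigma$ has it at scale 1. A unit vector $v$ is* exceptional *for $R$ if $|W_2(v\otimes v)|>1/2$.*

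These notions are invariant under rigid motions. If the $v_i$ are orthonormal, then so are the $v_i\otimes v_i$. Thus an orthonormal family contains at most $4H^2$ exceptional vectors. In a direction that is not exceptional, the second derivative of $u$ lies in $[-3/2,-1/2]$ throughout $\Omega$.

**Proposition 3 (Kernel Half-Spaces Are Tame)** *For each $\gamma\in(0,1)$ there are $H,K,\sigma_0\ge1$ such that every region (1) with $\rho/\|w\|\ge\gamma$, in any dimension and for any $c$, is a disjoint union of at most $K$ sets that are $H$-tame at a scale at most $\sigma_0\sqrt c$.*

**Proposition 4 (Stability of Volume)** *Let $R\subset\mathbb R^N$ be $H$-tame at scale 1, with $N\ge8H^2$. For $\eta$ as in (2),*

$$\operatorname{vol}\{x\in\Omega:u(x)\ge-\eta\}\le(1+\beta)\operatorname{vol}R+\omega_N(\zeta/2)^N.$$

**Proposition 5 (Localization)** *For suitable $L_0,\xi,m_0$ and all sufficiently large $d$, depending only on $H$ and $\beta$, the following holds. Let $R\subset\mathbb R^d$ be weakly $H$-tame at some scale, and let $X$ be any multiset of $n$ points. If localization on $X$ records no direction that is exceptional for $R$, then it lists a pair $(U,B)$ such that:*

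*(i) the cost of $U$ is at most $\beta\operatorname{vol}R$;*

*(ii) at most $2\beta n$ points of $X\cap R$ lie outside $U\cup B$;*

*(iii) either $B$ is empty, or $\xi\operatorname{vol}B\le\beta\operatorname{vol}R$ and some sum of squares $h$ of degree at most $m_0$ satisfies $h\ge1$ on $R\cap B$ and $\int_Bh\le(1+\beta)\operatorname{vol}R$.*

The algorithm cannot tell which directions are exceptional. It tries them all, which is affordable because only boundedly many slicing steps are needed.

**Theorem 6 (Volume Bound for Tame Regions)** *For all $H,K\ge1$ and $\epsilon\in(0,1)$ there is a constant $C_*$ with the following property. Let $N\ge C_*$, $\nu\in[0,1)$, $\zeta\in(0,1)$, $\delta\in(0,1/2)$ and $\ell\ge(N/\zeta)^{C_*}\ln(1/\delta)$. For every distribution $P$ on $\mathbb R^N$, the algorithm runs in time $\ell^{C_*}$. With probability at least $1-\delta$, its output satisfies $P(S)\ge1-\nu-\epsilon$ and*

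$$\operatorname{vol}S\le\max\Big\{\sum_{i=1}^K\operatorname{vol}R_i,\ \omega_N(\zeta\sigma)^N\Big\}\tag{7}$$

*for all $\sigma>0$ and all $R_1,\dots,R_K$ that are $H$-tame at scales at most $\sigma$ and satisfy $P(\bigcup_iR_i)\ge1-\nu$.*

**Theorem 7 (Volume Bound for Kernel Half-Spaces)** *For all $\gamma,\epsilon\in(0,1)$ there are a constant $C_*$ and an algorithm with the following property. For $N,\nu,\zeta,\delta,\ell$ as in Theorem 6 and every distribution $P$ on $\mathbb R^N$, it runs in time $\ell^{C_*}$. With probability at least $1-\delta$, its output satisfies*

$$P(S)\ge1-\nu-\epsilon\qquad\text{and}\qquad\operatorname{vol}S\le\max\big\{\operatorname{vol}R_{w,\rho},\ \operatorname{vol}B(0,\zeta\sqrt c)\big\}\tag{8}$$

*for all widths $c>0$ and all $w,\rho$ with $\rho/\|w\|\ge\gamma$ and $P(R_{w,\rho})\ge1-\nu$.*

Membership in $S$ can be tested in polynomial time. The margin condition concerns only the distance of the hyperplane from the origin of feature space. The data may lie on the boundary of the region, $P$ may be singular, and the mass outside the region is arbitrary. The width $c$ is not an input.

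The second term in (8) matters only for extremely small regions. One may take $\zeta=N^{-10}$, for example, and retain polynomial time. Moreover, $x\mapsto(w\cdot\Phi(x))$ has Lipschitz constant at most $\|w\|\sqrt{2/c}$. So the second term can be dropped whenever this function reaches $\rho+\sqrt2\,\zeta\|w\|$ somewhere. This includes any nonempty region after its offset has been lowered by $\sqrt2\,\zeta\|w\|$. Schölkopf et al. (2001) recommend lowering the offset for statistical reasons.

In Theorem 6 the exponent has to depend on $H$, even if running time is unlimited.

**Proposition 8 (Sample Size)** *For each $a>0$ there is an $H$ such that the following holds for all large $N$. For every estimator $S$ that uses at most $N^a$ observations, there are a set $R$, which is $H$-tame at scale 1 and contains a ball of radius $1/8$, and a distribution $P$ on $R$, such that with probability at least $1/3$ either $P(S)<3/4$ or $\operatorname{vol}S>N^{1/7}\operatorname{vol}R$.*

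## 6 Examples

**Kernel expansions.** A single-class SVM and a Parzen windows estimator both have $w=\sum_i\alpha_i\Phi(x_i)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Hence $\|w\|\le1$, and Theorem 7 applies to all their regions with $\rho\ge\gamma$, however many terms the expansion has. The theorem also allows negative coefficients. By adding small interpolating functions to $(\Phi(0)\cdot\Phi(x))$, one sees that the class shatters every finite subset of a sufficiently small sphere about $0$.

**Kernel PCA.** The uncentred version of the novelty detector of Hoffmann (2007) accepts $x$ if $\sum_{i\le q}(w_i\cdot\Phi(x))^2\ge\rho$, with orthonormal $w_i$. This is a half-space for the feature map $\Phi\otimes\Phi$, whose kernel is Gaussian of width $c/2$. Its margin is $\rho/\sqrt q$.

**Balls.** Taking $g=1/16$ shows that a ball of radius $r$ is $16$-tame at scale $\sqrt8\,r$. With $\zeta=1/3$, Theorem 6 removes the factor $\exp(N^{1/2+o(1)})$ of Gao et al. (2025a) for every fixed $\epsilon$. Their algorithm is much faster and its output is simpler.

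**Proposition 9 (Neural Networks)** *Let $g:\mathbb R^N\to\mathbb R$ be a feedforward network of any width, with a coordinatewise activation in $C^5(\mathbb R)$. Suppose that $H_0$ bounds $|g(0)|$, the first five derivatives of the activation, the Frobenius norm of the first weight matrix, and the operator norms of the other weight matrices. Then the low-energy region $\{x:|x|^2/2-g(x)\le0\}$ is $H$-tame at scale $\sigma$, where $H$ and $\sigma$ depend only on $H_0$ and the depth.*

## 7 Discussion

The weight norm was introduced in single-class learning as a tractable substitute for volume. Theorem 7 shows that, once the margin is bounded below, the best volume in the class is itself attainable in polynomial time. No density is estimated, and no kernel width has to be chosen.

The result concerns computational complexity and does not yet give a practical method. The constant $C_*$, which is both the exponent and the least dimension covered, is very large, and we report no experiments. Proposition 8 explains part of this for tame regions, but it does not apply to kernel half-spaces. We do not know whether these admit an exponent independent of $\gamma$ and $\epsilon$, or what is possible when $\gamma$ decreases with $N$.

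## A Supplementary Material for Secs. 3 and 4

In this section $C$ denotes absolute constants.

**Lemma 10** *Let $\mu$ be uniform on a ball of radius at most $4$ about the origin of $\mathbb R^d$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$.*

*(i) If the Hessian of $\varphi$ has operator norm at most $\Lambda$ on the ball, then for $p\ge2$,*

$$\Big\|\varphi-\int\varphi\,d\mu\Big\|_p\le C\big(\sqrt{p/d}\,\|\nabla\varphi\|_2+\Lambda p/d\big).$$

*(ii) For $1\le m\le5$ and every linear map $W$, $\int|Wz^{\otimes m}|^2d\mu(z)\le C\|W\|_F^2\,d^{-\lceil m/2\rceil}$.*

**Proof** *Ad (i).* This is a standard second-order concentration bound (cf. Adamczak and Wolff, 2015). The uniform distribution on the unit ball is a coordinate projection of that on the sphere $S^{d+1}$. Hence $\mu$ satisfies a logarithmic Sobolev inequality with constant $C/d$. By Aida and Stroock (1994), $\|\psi-\int\psi\,d\mu\|_p\le C\sqrt{p/d}\,\|\nabla\psi\|_p$ for Lipschitz $\psi$. Apply this to $\varphi$, and then to the $\Lambda$-Lipschitz function $|\nabla\varphi|$.

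*Ad (ii).* It suffices to treat one row $A$ of $W$. For a standard Gaussian vector $G$, Wick's formula writes $\mathbb E\langle A,G^{\otimes m}\rangle^2$ as a sum over pairings. Each term is an inner product of two $i$-fold partial traces of $A$, with $i\le\lfloor m/2\rfloor$, and so is at most $d^i|A|^2$. Now use that $|G|$ is independent of $G/|G|$ and that $\mathbb E|G|^{2m}\ge d^m$. ∎

**Lemma 11** *For suitable absolute constants $c_1,c_2$ and large $L_0$, a round on any data makes $O(d^2)$ cuts and adds volume at most $2\omega_d/L$.*

**Proof** Take $b=0$, and let $\mu$ be uniform on $B$. We claim that every function used in a cut satisfies

$$\|\varphi\|_p\le p/e\qquad(p\ge2L).\tag{9}$$

In step 1, $|y|^2$ has mean at most $16\kappa/d$. Its gradient has $L^2$ norm at most $8\sqrt{\kappa/d}$, and its Hessian has norm $2$. Since $\kappa\le p$, Lemma 10 gives $\||y|^2\|_p\le Cp/d$. This is (9) if $c_1$ is large.

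In step 2, write $w=(w_2,w_3)$. Both tensors are supported on $V^\perp$, and $w_2$ has trace zero. Therefore

$$\psi(x):=\langle w,\Psi(\Pi x)\rangle=x^\top w_2x+\langle w_3,x^{\otimes3}\rangle$$

has mean zero, and $\|\nabla\psi\|_2\le C|w|/\sqrt d$ by Lemma 10(ii). By (3), $w_2$ has operator norm at most $2\lambda$. The Hessian of the cubic term at a point $v\in B$ is $6\mathsf A[\alpha\,(z\cdot v)zz^\top]$, which has norm at most $96\lambda$. Thus $\|\psi\|_p\le C(\sqrt p\,|w|+p\lambda)/d$. Since $\lambda\ge1/d$, we have $|w|^2\ge c_2L\lambda/d\ge c_2L/d^2$. It follows that

$$\|\varphi\|_p=4L\|\psi\|_p/|w|^2\le C\big(\sqrt{Lp/c_2}+p/c_2\big),$$

which is (9) if $c_2$ is large.

By (9) and Markov's inequality, a cut with index $j$ adds $\mu$-measure at most $e^{-2^jL}\le4^{-j}e^{-L}$. It deletes at least $4^{-j}n$ points. All cuts together therefore add volume at most $e^{-L}\operatorname{vol}B\le e^{-L/2}\omega_d\le\omega_d/L$. In both steps $\varphi\le CdL$ on $B$. So $2^j\le Cd$, and there are $O(d^2)$ cuts.

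Finally, $\omega_\kappa\le2^\kappa$, $\omega_{d-\kappa}\le d^{\kappa/2}\omega_d$ and $\kappa\le d/2$. Hence

$$\operatorname{vol}Z\le(2L)^\kappa\exp(-L^{5/6}/4)\,\omega_d\le\omega_d/L$$

for large $L$. ∎

## B Proofs of Secs. 5 and 6

**Proof (Proposition 3)** Rescale so that $c=2$ and $\|w\|=1$. Put $f(x)=(w\cdot\Phi(x))$ and $A=\{f\ge\rho/e\}$.

*Separating the pieces.* Let $\gamma_1=\gamma/e$, and define $r_1>1$ by $e^{-r_1^2/2}=\gamma_1^2/2$. If $m$ points $x_i\in A$ have mutual distances greater than $r_1$, then

$$m^2\gamma_1^2\le\Big\|\sum_i\Phi(x_i)\Big\|^2\le m+m^2\gamma_1^2/2.$$

So $m\le K:=\lceil15/\gamma^2\rceil$, and $A$ can be partitioned into at most $K$ sets of diameter at most $\sigma=2r_1$. While two of the sets are within distance $12\sigma$, merge them and replace $\sigma$ by $14\sigma$. This ends with $\sigma\le2r_1\,14^K$ and with sets $A_i$ of diameter at most $\sigma$ and mutual distances greater than $12\sigma$.

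Let $\Omega_i$ be the open ball of radius $11\sigma$ about a point of $A_i$. It contains every point at distance less than $10\sigma$ from $A_i$, and $\Omega_i\cap A=A_i$. Fix $i$. As the kernel is translation invariant, we may take the centre of $\Omega_i$ as the origin.

*Bounding the derivatives.* Expanding $e^{x\cdot y}$ in the kernel gives

$$G(x):=e^{|x|^2/2}f(x)=\sum_{m\ge0}\frac{\langle w_m,x^{\otimes m}\rangle}{\sqrt{m!}},$$

with symmetric tensors $w_m$ satisfying $\sum_m|w_m|^2\le1$. For a tensor $T$ of order $j$, let $w_m[T]$ be its contraction with $w_m$. For $x\in\Omega_i$, the Cauchy–Schwarz inequality gives

$$|\langle\nabla^jG(x),T\rangle|\le\Big(\sum_{m\ge j}\frac{m^{2j}(11\sigma)^{2(m-j)}}{m!}\Big)^{1/2}\Big(\sum_{m\ge j}|w_m[T]|^2\Big)^{1/2}.$$

The map $T\mapsto(w_m[T])_{m\ge j}$ has Frobenius norm at most $1$. Thus for $1\le j\le5$, the size of $\{\nabla^jG(x):x\in\Omega_i\}$ is bounded in terms of $\gamma$ alone.

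Let $\chi$ be smooth and nondecreasing, constant on $(-\infty,0]$, and equal to $\ln$ on $[e^{-2},\infty)$. Put $g=\chi(G/\rho)$ and $u=g-|x|^2/2$. On $\Omega_i$, the condition $u\ge-1$ is equivalent to $f\ge\rho/e$, and where it holds, $u=\ln(f/\rho)$.

By Faà di Bruno's formula, $\nabla^mg$ is a sum of boundedly many tensor products of derivatives of $G$, with permuted indices and bounded scalar coefficients. Size is submultiplicative under tensor products, as the map $W\otimes W'$ shows. A sum of $q$ families, witnessed by $W^{(1)},\dots,W^{(q)}$, is witnessed by $\sqrt q\,(W^{(1)},\dots,W^{(q)})$. Hence the derivatives of $g$ of orders $2$ to $5$ have size at most some $H_1(\gamma)\ge1$.

Replace $u(x)$ by $u(\sigma x)/\sigma^2$. Derivatives of order $m$ are multiplied by $\sigma^{m-2}$, and the level $-1$ becomes $-\sigma^{-2}$. So $R_{w,\rho}\cap\Omega_i$ is $\sigma^3H_1$-tame at scale $\sigma$. ∎

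We next collect some consequences of Definition 2(i) in $\mathbb R^d$. From now on, $C$ may depend on $H$. We have $|\nabla^mg|\le H$ for $2\le m\le5$, so $\nabla u$ is $2H$-Lipschitz. For an orthonormal basis $(e_i)$, the quadratic form $\Gamma(z)=\sum_i|W_2(e_i\otimes z)|^2$ satisfies

$$\operatorname{tr}\Gamma\le H^2,\qquad|\nabla^2g(x)z|^2\le\Gamma(z)\quad(x\in\Omega).\tag{10}$$

Put $a(x)=1-\Delta g(x)/d$. The identity matrix has Euclidean norm $\sqrt d$, so

$$|a-1|\le H/\sqrt d,\qquad|\nabla a|\le H/\sqrt d.\tag{11}$$

In particular, $1/2\le a\le3/2$ for large $d$.

**Lemma 12** *Assume Definition 2(i), and let $0<\tau\le1/(4H)$. Let $A\subset\Omega$ be measurable and at distance greater than $1$ from the complement of $\Omega$. If $|\nabla u|\le1/\tau$ and $u+\tau|\nabla u|^2/2\ge0$ on $A$, then $\operatorname{vol}A\le(1-2H\tau)^{-d}\operatorname{vol}R$.*

**Proof** The map $x\mapsto x+\tau\nabla u(x)$ is injective because $\tau\nabla u$ is a contraction. Its Jacobian determinant is at least $(1-2H\tau)^d$. It sends $A$ into $R$, since $u(x+\tau\nabla u(x))\ge u(x)+(\tau-H\tau^2)|\nabla u(x)|^2\ge0$. ∎

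**Proof (Proposition 4)** We may assume $R^+\ne\emptyset$. This set is compact and contains a maximizer of $u$, at which $\nabla u=0$. Hence

$$|\nabla u|\le4H\quad\text{within distance $1$ of }R^+.\tag{12}$$

Put $\tau=\beta/(8HN)$ and $\theta=\zeta^2/32$, so that $\eta=\tau\theta^2/2$. By Lemma 12, the part of $\{u\ge-\eta\}$ where $|\nabla u|\ge\theta$ has volume at most $(1+\beta)\operatorname{vol}R$.

Let $A$ be the remaining part. By (10), there is a subspace $F$ of codimension $j\le4H^2\le N/2$ on which $\Gamma(z)\le|z|^2/4$. If $x-x'\in F$, then $|\nabla u(x)-\nabla u(x')|\ge|x-x'|/2$. So every section of $A$ parallel to $F$ has diameter at most $4\theta$. The projection of $A$ onto $F^\perp$ lies in a unit ball. A product of two unit balls lies in a ball of radius $\sqrt2$, and therefore

$$\operatorname{vol}A\le\omega_j\omega_{N-j}(4\theta)^{N-j}\le\omega_N(8\theta)^{N/2}=\omega_N(\zeta/2)^N.\qquad∎$$

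The next lemma identifies the unit of length at which localization works.

**Lemma 13** *Let $R\subset\mathbb R^d$ be nonempty and weakly $H$-tame at scale 1, with $d$ large. Define $r_*\ge0$ by $r_*^2=2\max_Ru/a$. Then $r_*^2\le3/4$ and $\operatorname{vol}R\ge\omega_dr_*^d/C$.*

**Proof** Let $x$ maximize $u$, and choose a direction $v$ that is not exceptional. Then $u(x\pm\tau v)\ge u(x)-3\tau^2/4$ for $0\le\tau\le1$. Since $R$ has diameter at most $1$, it follows that $u(x)\le3/16$. Hence $r_*^2\le3/4$.

For $0<r\le1$, replacing $u(x)$ by $u(rx)/r^2$ preserves Definition 2(i) and the exceptional directions. The new domain still contains every point at distance less than $10$ from the new region. We will not use the diameter bound again. If $r_*=0$ there is nothing to prove, so we may rescale to $r_*=1$.

Choose $x_*\in R$ with $u(x_*)=a(x_*)/2$. By Taylor's formula, for $|z|\le1$,

$$u(x_*+z)=\tfrac12a(x_*)(1-|z|^2)+\nabla u(x_*)\cdot z+E(z),$$

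where

$$|E(z)|\le|\langle\nabla^2g(x_*),z\otimes z-|z|^2I/d\rangle|+|W_3z^{\otimes3}|.$$

Let $z$ be uniform on the ball of radius $\sqrt{1-A/d}$, where $A$ is a constant. The first term in the error bound is the absolute value of a quadratic form with trace zero and Frobenius norm at most $H$. Lemma 10 therefore gives $\mathbb E|E(z)|\le C/d$, with $C$ independent of $A$.

The first term of the expansion is at least $A/(4d)$. The linear term is nonnegative with probability at least $1/2$. For $A=16C$, Markov's inequality shows that $x_*+z\in R$ with probability at least $1/4$. Thus $\operatorname{vol}R\ge\frac14\omega_d(1-A/d)^{d/2}\ge\frac14e^{-A}\omega_d$. ∎

**Proof (Proposition 5)** We may assume that the scale is $1$ and that $X\cap R$ is not empty.

*Step 1: the unit of length.* Let $x,x'\in X\cap R$ be distinct. Their direction is not exceptional, so $u\ge|x-x'|^2/16$ at their midpoint. Also $u\le ar_*^2/2\le3r_*^2/4$ on $\Omega$. Hence $|x-x'|^2\le12r_*^2$.

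Fix $x_0\in X\cap R$, and let $r_0$ be its greatest distance to a point of $X\cap R$. If $r_0\le r_*/2$, then by Lemma 13 the pair $(B(x_0,r_0),\emptyset)$ has the required properties for large $d$. Otherwise $r_0/4\le r_*<2r_0$, and the grid (5) contains an $r$ with $r_*\le r\le(1+1/d)r_*\le1$. Rescale by this $r$, as in Lemma 13. We then have

$$\operatorname{vol}R\ge\omega_d/C,\qquad D(x):=a(x)/2-u(x)\ge0\quad(x\in\Omega).\tag{13}$$

*Step 2: points where $D$ is small.* Let $1/d\le t\le1$. Suppose that $x,x'$ are within distance $4$ of $R$ and that $D(x),D(x')\le2t$. We claim that

$$|\nabla u(x)|\le4H\sqrt t,\tag{14}$$

and that, unless the direction of $x-x'$ is exceptional,

$$|x-x'|\le8H\sqrt t.\tag{15}$$

For (14), move from $x$ a distance $\sqrt t$ in the direction of $\nabla u(x)$. By (11) and (13),

$$0\le2t+Ht/2-\sqrt t\,|\nabla u(x)|+Ht.$$

For (15), evaluate $D$ at the midpoint of $x$ and $x'$. This gives

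$$0\le2t+H\sqrt t\,|x-x'|/4-|x-x'|^2/16.$$

Both claims follow because $H\ge1$.

*Step 3: one round.* We follow one branch and maintain a nonempty multiset $X'\subset X\cap R$ such that, with $s=L/d$,

$$X'\subset B(b,\sqrt{1+s}),\qquad|\nabla u(b)|\le4H\sqrt s.\tag{16}$$

At the start, $b=x_0$, $s=15$ and $X'=X\cap R$. Then (16) holds by Step 1 and by (14) with $t=1$.

Suppose (16) holds at the start of a round. The points of $X'$ deleted by cuts lie in $U$. For a point $x=b+y+z$ of $X'$ that remains in $Y$, expand $u$ about $\bar x=b+y$. All points involved are within distance $4$ of $x$, so they lie in $\Omega$. Since $y\perp z$,

$$\nabla u(\bar x)\cdot z=\nabla u(b)\cdot z+(\nabla g(\bar x)-\nabla g(b))\cdot z.$$

By (10), the last term has absolute value at most $|y|\sqrt{\Gamma(z)}$. For the quadratic term, write

$$z\otimes z=\Psi_2(z)+|z|^2\Big(\frac\Pi{d-\kappa}-\frac Id\Big)+|z|^2\frac Id,\qquad\Big|\frac\Pi{d-\kappa}-\frac Id\Big|^2=\frac\kappa{d(d-\kappa)}.$$

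Taylor's formula now gives

$$u(x)=\tfrac12a(\bar x)(1-|z|^2)-D(\bar x)+E(x),\tag{17}$$

where

$$|E(x)|\le|\nabla u(b)\cdot z|+|y|\sqrt{\Gamma(z)}+|W_2\Psi_2(z)|+|W_3\Psi_3(z)|+C\sqrt\kappa/d.\tag{18}$$

Each term on the right of (18) has $\mathsf A$-average at most $C\sqrt{s\lambda}$. For the first two, use the Cauchy–Schwarz inequality with (3), (10) and (16). For the last, use $s\lambda\ge L/d^2\ge\kappa/d^2$. For the remaining two, let $G$ be a standard Gaussian vector in the finite-dimensional range of $W_m$. By (4),

$$\mathsf A[|W_m\Psi_m|]=\sqrt{\pi/2}\ \mathbb E\,\mathsf A[|\langle W_m^*G,\Psi_m\rangle|]\le C\sqrt{s\lambda}\ \mathbb E|W_m^*G|\le C\sqrt{s\lambda}\,\|W_m\|_F.$$

Now $\sqrt{s\lambda}\le CL^{3/4}/d=CtL^{-1/12}$. By Markov's inequality and (3), at most $CL^{-1/12}n$ of these points have $|E(x)|>t$ or $|y|^2>L^2/d$. Discard them. Let $X''$ consist of the points of $X'\cap Y$ that are neither discarded nor in the cylinder $Z$.

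A point of $X''$ has $|z|^2>1-t$ and $u(x)\ge0$. Thus (13) and (17) imply

$$D(\bar x)\le2t,\qquad|z|^2\le1+4t.$$

If $X''$ has fewer than $\beta n$ points, discard these too and stop with the pair $(U,\emptyset)$.

Otherwise we apply Step 2, noting that $1/d\le t\le1$ for large $d$. The directions between the projections $\bar x$ were recorded, so they are not exceptional. By (15), the projections of $X''$ are within $\varrho=8H\sqrt t$ of one another. They are therefore all heavy. By maximality, some successor centre $b'$ is within $2\varrho$ of one of them, and hence within $3\varrho$ of all of them. Since $b'-\bar x\in V$, every $x\in X''$ satisfies

$$|x-b'|^2=|z|^2+|\bar x-b'|^2\le1+580H^2t.$$

Also, by (14), $|\nabla u(b')|\le4H\sqrt t+6H\varrho\le52H^2\sqrt t$. If $L_0^{1/42}\ge580H^2$, then $L^{6/7}/d\ge580H^2t$. So (16) holds for $X''$, $b'$ and the level $L^{6/7}$.

*Step 4: summing over rounds.* Every round has $L>L_0$, and $L$ is at least halved from one round to the next. The fractions $CL^{-1/12}$ therefore sum to at most $CL_0^{-1/12}$, and the cost of $U$ is at most $4\omega_d/L_0$. By (13), a large $L_0$ gives (i) and (ii).

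It remains to prove (iii) when the branch ends with $B=B(b,\sqrt{1+L_0/d})$. Let $C'$ denote constants depending only on $H$ and $L_0$. By (13) and (16), the ball $B$ meets $R$, and

$$\operatorname{vol}B\le e^{L_0/2}\omega_d\le C'\operatorname{vol}R,\qquad|\nabla u(b)|\le C'/\sqrt d.\tag{19}$$

For large $d$, all of $B$ is within distance $3$ of $R$. Translate $b$ to the origin, and let $\mu$ be uniform on $B$.

*Step 5: a polynomial majorant.* Let $q$ be the Taylor polynomial of order four of $d\cdot u$ at $0$. Then

$$|d\cdot u(z)-q(z)|\le E_5(z):=d\,|W_5z^{\otimes5}|.$$

The function $E_5^2$ is a sum of squares of degree ten, and $\int E_5^2\,d\mu\le C/d$ by Lemma 10(ii).

The polynomial $q/d+|z|^2/2$ has Hessian of norm at most $C$ on $B$. By (19) and Lemma 10(ii), its gradient has $L^2$ norm at most $C'/\sqrt d$. The nonnegative variable $d(1+L_0/d-|z|^2)$ exceeds $\tau$ with probability at most $e^{-\tau/4}$. With $q_0=\int q\,d\mu$, Lemma 10(i) thus gives $\|q-q_0\|_p\le C'p$ for all $p\ge2$. Consequently there is a $\vartheta>0$, depending only on $H$ and $L_0$, such that

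$$\int e^{2\vartheta|q-q_0|}\,d\mu\le4.\tag{20}$$

For $|\tau|\le1/\xi$, let $\chi(\tau)$ be $0$ if $\tau+q_0\le-2\xi$, let it be $1$ if $\tau+q_0\ge-\xi$, and interpolate linearly in between. Extend $\chi$ continuously by constants outside $[-1/\xi,1/\xi]$. By Bernstein's weighted approximation theorem (see Lubinsky, 2007), every bounded continuous function on $\mathbb R$ is a limit of polynomials in the norm $\sup_\tau e^{-\vartheta|\tau|}|\cdot|$. So there is a polynomial $Q$ with

$$|Q(\tau)-(1+\xi)\chi(\tau)|\le\xi e^{\vartheta(|\tau|-1/\xi)}\qquad(\tau\in\mathbb R).\tag{21}$$

As $q_0$ varies, the functions $\chi$ form a totally bounded family in the supremum norm, by the Arzelà–Ascoli theorem. The degree of $Q$ can therefore be bounded in terms of $\vartheta$ and $\xi$ alone. Put

$$h=Q(q-q_0)^2+\xi^2(q-q_0)^2+E_5^2/\xi^2,$$

and choose $m_0$ to bound its degree.

Consider a point of $R\cap B$. If $|q-q_0|\ge1/\xi$ or $E_5\ge\xi$, then $h\ge1$. Otherwise $q\ge-\xi$, so $\chi(q-q_0)=1$, and (21) again gives $h\ge1$.

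By (20) and (21), $\|Q(q-q_0)\|_2\le(1+\xi)\|\chi(q-q_0)\|_2+2\xi$. Wherever $\chi(q-q_0)\ne0$, we have $|q-q_0|>1/\xi$, or $E_5>\xi$, or $u\ge-3\xi/d$. Chebyshev's inequality now yields

$$\int h\,d\mu\le\mu\{u\ge-3\xi/d\}+C'\xi+C/(d\xi^2).\tag{22}$$

*Step 6: the boundary layer.* By (10), $|\nabla u(z)+z|\le|\nabla u(0)|+\sqrt{\Gamma(z)}$, and the right side has mean square at most $C'/d$. Since $\mu\{|z|<3/4\}\le(3/4)^d$, it follows that $\mu\{|\nabla u|<1/2\}\le C'/d$.

On $B$ we have $|\nabla u|\le C'$. Apply Lemma 12 with $\tau=24\xi/d$ to the part of $B$ where $u\ge-3\xi/d$ and $|\nabla u|\ge1/2$. For small $\xi$, this part has volume at most $(1+C\xi)\operatorname{vol}R$. Together with (19) and (22), this gives

$$\int_Bh\le\big(1+C'\xi+C'/(d\xi^2)\big)\operatorname{vol}R.$$

Choosing $\xi$ small and then $d$ large proves (iii). ∎

**Proof (Theorem 6)** The running time was established in Sec. 4.

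*Probability mass.* A tree has at most $M^J$ leaves. By Lemma 11, each candidate is described by polynomially many polynomial inequalities of degree at most $m_0$. So $S$ is described by a Boolean formula of length $\Lambda\le(N/\zeta)^{O(1)}$ in such inequalities, where the exponent depends only on $H,K,\epsilon$. There are $2^{O(\Lambda)}$ shapes for the formula, and each inequality ranges over a class of VC dimension at most $(N+1)^{m_0}$. The logarithm of the growth function of all possible outputs is therefore $O(\Lambda(N+1)^{m_0}\log\ell)$.

By the Vapnik–Chervonenkis inequality (Vapnik, 1998), with probability at least $1-\delta/3$, the true and empirical masses of all these sets differ by at most $\epsilon/2$. Then $P(S)\ge1-\nu-\epsilon$.

*A comparison tree.* Fix admissible $R_1,\dots,R_K$ with scales $\sigma_i\le\sigma$, and let $\mathcal V$ be the right side of (7). Outside an event of probability at most $2\delta/3$, all volume estimates are valid and $\bigcup_iR_i$ contains at least $(1-\nu-\beta)\ell$ training points. It suffices to exhibit a tree of cost at most $\mathcal V$ that covers $(1-\nu-\epsilon/2)\ell$ points.

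At each node other than the root, split along a recorded direction that is exceptional for some $R_i$, if there is one. Otherwise make the node a leaf. The directions along a path are orthonormal, so the depth is at most $J$. Each leaf corresponds to a cell $Q\times F$, where $Q$ is an open box in the span of the splitting directions and $F$ is their orthogonal complement. These cells are disjoint. Training points outside them lie on splitting hyperplanes and are covered.

Put $\theta=\eta/(8HJ)$, and call a leaf *thin for $i$* if all sides of $Q$ have length at most $\theta\sigma_i$. The set $R_i$ has diameter at most $\sigma_i$. At any split, it therefore meets at most $2+1/\theta$ slabs of width greater than $\theta\sigma_i$. Hence at most $J(2+1/\theta)\ell/M\le\beta\ell$ training points of $R_i$ lie in leaves that are not thin for $i$. For those leaves put $R_{i,Q}=\emptyset$.

For a leaf that is thin for $i$, use $\sigma_i$ as the unit of length, choose $p\in Q$, and put

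$$R_{i,Q}=\{z\in F:p+z\in\Omega_i,\ u_i(p+z)+\eta/2\ge0\}.$$

This set is weakly $H$-tame, with the maps $W_m$ restricted to tensors over $F$. By construction of the tree, none of the leaf's recorded directions is exceptional for it. The box $Q$ has diameter at most $J\theta=\eta/(8H)$, so (12) gives

$$R_i\cap(Q\times F)\ \subset\ Q\times R_{i,Q}\ \subset\ \{u_i\ge-\eta\}.\tag{23}$$

*The choice at a leaf.* Let $X$ be the leaf's $n$ points. Apply Proposition 5 to each $R_{i,Q}$, obtaining pairs $(U_i,B_i)$ and polynomials $h_i$. If the mean of $h_i$ on $B_i$ exceeds $1$, replace $h_i$ by $1$. Round the mean up to a permitted value $\tau_i$. Then $\tau_i\operatorname{vol}B_i\le(1+2\beta)\operatorname{vol}R_{i,Q}$. These polynomials are feasible for (6), so the computed solution $h$ has objective value at least

$$\frac1n\Big(\#\big(X\cap\textstyle\bigcup_iR_{i,Q}\big)-\#(X\cap U)\Big)-(2K+1)\beta.$$

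Choose the thresholds $\theta_j$ independently and uniformly. A point in one of the slabs belongs to $T$ with probability between $\min\{1,h\}-1/M_0$ and $h$. By Markov's inequality,

$$\operatorname{vol}T\le(1+\beta)\sum_i\tau_i\operatorname{vol}B_i$$

with probability at least $\beta/2$. The number of covered points of $X\setminus U$ has variance at most $n^2/M_0$. So it falls more than $\beta n$ below its mean with probability at most $1/(M_0\beta^2)\le\beta/4$. Some assignment of thresholds therefore has both good properties. Its candidate covers at least

$$\#\big(X\cap\textstyle\bigcup_iR_{i,Q}\big)-(2K+3)\beta n$$

points. Including the costs of the $U_i$ and the error in estimating volume, it costs at most $(1+8\beta)\sum_i\operatorname{vol}R_{i,Q}$.

*Summing over leaves.* The tree covers at least $(1-\nu-(3K+4)\beta)\ell$ training points. For large $N$ we have $K2^{-N}\le\beta$. By (23) and Proposition 4, the cost of the tree is then at most

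$$(1+8\beta)\Big((1+\beta)\sum_i\operatorname{vol}R_i+K\omega_N(\zeta\sigma/2)^N\Big)\le(1+8\beta)(1+2\beta)\mathcal V\le(1+\epsilon/4)\mathcal V.$$

Finally, replace by the empty set the contents of the $\lceil\epsilon M/4\rceil$ slabs at the root that contribute most to the cost. This multiplies the cost by at most $1-\epsilon/4$ and loses at most $(\epsilon/4+\beta)\ell$ points. The resulting tree costs at most $\mathcal V$. It covers at least $(1-\nu-\epsilon/2)\ell$ points, since $(3K+5)\beta\le\epsilon/4$.

This proves both conclusions, with probability at least $1-\delta$, for each fixed competitor. The algorithm does not depend on the competitor. Taking competitors for which $\mathcal V$ decreases to its infimum gives a decreasing sequence of events, and proves (7) for all competitors at once. ∎

**Proof (Theorem 7)** Take $H,K,\sigma_0$ from Proposition 3, and apply Theorem 6 with $\zeta/\sigma_0$ in place of $\zeta$. The pieces are disjoint, so their volumes sum to $\operatorname{vol}R_{w,\rho}$. The factor $\sigma_0$ is absorbed by increasing $C_*$. ∎

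**Proof (Proposition 8)** Fix an integer $j>6a+1$. Write $x=(y,z)\in\mathbb R^j\times\mathbb R^{N-j}$, and put $m=\lfloor N^{1/6}\rfloor$. Fix a smooth function $\varphi\le1/50$ on $\mathbb R^j$ that equals $1/50$ for $|y|\le1/8$ and $-1$ for $|y|\ge1/4$.

Divide a fixed cube inside $\{|y|\le1/8\}$ into $m^j$ equal subcubes. Let $\chi_i$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, such that $\chi_i$ is supported in subcube $i$ and equals $1$ on the concentric cube of half the side length. For a uniformly random set $I$ of $m^{j-1}$ indices, put

$$u(y,z)=\varphi(y)+m^{-5}\sum_{i\in I}\chi_i(y)-|z|^2/2,\qquad R=\{u\ge0\}.$$

The function $g=u+|x|^2/2$ depends only on $y$, and its derivatives of orders $2$ to $5$ are bounded in terms of $j$. For large $N$, the set $\{u\ge-1/100\}$ lies in $B(0,1/2)$. So $R$ is $H$-tame at scale 1 with $H$ depending only on $j$, and it contains $B(0,1/8)$.

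Let $Z_i$ be the product of the half-size cube $i$ with $\{|z|^2\le1/25+2m^{-5}\}$, and let $v$ be its volume. Let $P$ be uniform on $\bigcup_{i\in I}Z_i\subset R$. The part of $R$ over the selected subcubes has volume at most $2^jm^{j-1}v$. The rest has volume at most $C_jm^jv(1+50m^{-5})^{-(N-j)/2}$, which is less than $v$ for large $N$. Hence $N^{1/7}\operatorname{vol}R\le m^jv/4$ for large $N$.

The sample meets at most $N^a\le m^{j-1}/4$ of the sets $Z_i$. Given the sample and the estimator's internal randomness, each unseen index lies in $I$ with probability at most $1/m$. The conditional expectation of $P(S)$ is thus at most $1/4+\operatorname{vol}S/(m^jv)$. If $\operatorname{vol}S\le m^jv/4$, this is at most $1/2$, so $P(S)\ge3/4$ has conditional probability at most $2/3$. The estimator therefore fails with probability at least $1/3$ on average over $I$, and hence for some fixed $I$. ∎

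**Proof (Proposition 9)** Write $g(x)=f(Ax)$, where $A$ is the first weight matrix. We claim that $|\nabla^mf|$ is bounded in terms of $H_0$ and the depth, for $1\le m\le5$. We argue by induction, starting from the affine output layer.

Precomposition with an affine map multiplies the bound for order $m$ by at most the $m$th power of the map's operator norm. For precomposition with the coordinatewise activation, Faà di Bruno's formula gives one term for each partition of the $m$ indices. That term is supported on index tuples that are constant on the blocks of the partition. Its entries are those of a derivative tensor of the outer function, each used once and multiplied by a bounded factor. Its Euclidean norm is therefore bounded, which proves the claim.

Now $|\langle\nabla^mg(x),T\rangle|\le\sup|\nabla^mf|\cdot|A^{\otimes m}T|$ and $\|A^{\otimes m}\|_F=\|A\|_F^m$. So Definition 2(i) holds on $\Omega=\mathbb R^N$. The function $g$ is Lipschitz and $|g(0)|\le H_0$, so $\{u\ge-1\}$ has bounded diameter. Rescale as at the end of the proof of Proposition 3. ∎
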